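# A Dimension-Free Square Law for the Worst-Case Iteration Count of the (GOP) Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of the (GOP) algorithm on the Liu–Floudas reformulation, with parameter α, of a problem on a convex body X whose objective has Hessian norm at most 2α. With the Liu–Floudas multipliers, the worst-case count for tolerance ε is the square of the number of balls of radius √(ε/α) needed to cover X, up to absolute factors in the radius and one extra iteration. No other multipliers or trial points improve the worst case. If X is symmetric and there are no further constraints, the first power of the covering number is a lower bound for every such objective with a minimizer in X/2.

**Keywords:** GOP algorithm, lower bounds, covering numbers.

## 1. Introduction

The (GOP) algorithm of Floudas and Visweswaran [1], [2] computes global minima of biconvex programs by alternating between primal and relaxed dual problems. Let $X\subset R^n$ be a convex body, that is, a compact convex set with non-empty interior. Let $F$ and finitely many $G_l$ be $C^2$ functions, and consider

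$$\nu=\min_{x\in V}F(x),\qquad V=\{x\in X: G_l(x)\le 0\text{ for all }l\}\neq\emptyset. \tag{GP}$$

Liu and Floudas [3] observed that, for large enough $\alpha>0$, this problem has the biconvex form

$$\min_{x,y\in X}\ F(x)+\alpha x^T(x-y) \tag{ROP}$$

subject to $G_l(x)+\alpha x^T(x-y)\le0$ and $x-y=0$.

In [4] they gave explicit multipliers for (ROP) and proved that the algorithm stops for every tolerance $\varepsilon>0$. Their compactness argument does not estimate the number $T$ of iterations. We ask what the best such estimate is. Throughout we assume that

$$\|\nabla^2F(x)\|\le2\alpha\quad(x\in X), \tag{1}$$

and we put $t=\sqrt{\varepsilon/\alpha}$. We write $N(A,r)$ for the least number of Euclidean balls of radius $r$ that cover $A$.

The benchmark for $V=X$ is classical (cf. [9]). Quadratic minorants at $N(X,t/2)$ points approximate $F$ within $\varepsilon$. Conversely, fewer than $N(X,2t)$ evaluations cannot distinguish $F=0$ from all the functions $-\frac43\varepsilon(1-|x-z|^2/(4t^2))_+^3$, $z\in X$, which satisfy (1). So the best worst-case cost of certifying a solution is a covering number of $X$ at a radius of order $t$.

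First order bounds are known to be expensive near a minimizer. This is the cluster effect of [5] and [6]. For Lipschitz functions, [7] and [8] bound the cost of certification by packing numbers of near-optimal sets, and [8] gives a lower bound that matches up to a logarithm and a factor exponential in $n$. These results do not answer our question. They use one fixed norm, whereas a (GOP) cut is an asymmetric cone that depends on the trial point, the multiplier and the polar of $X$.

To pass from a polar body to Euclidean balls, the closest published tool is the following theorem of Artstein, Milman and Szarek [10]. Here $D$ is the closed Euclidean unit ball, $K^\circ$ is the polar of $K$, and $N(A,B)$ is the least number of translates of $B$ that cover $A$. Symmetric means symmetric about the origin.

**THEOREM 1** ([10]). *There are absolute constants $C_0$ and $\beta$ such that every symmetric convex body $K$ satisfies*

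$$N(D,C_0K^\circ)^{1/\beta}\le N(K,D)\le N(D,C_0^{-1}K^\circ)^\beta .$$

The method of [10] gives any $\beta>2$, and for general pairs of bodies the analogous statement is false [11]. Theorem 1 alone cannot determine the exponent in $T$, and it does not cover asymmetric $X$.

We will show that, for every convex body $X$ and with the multipliers of [4],

$$N(X,Ct)^2\ \le\ \text{worst-case }T\ \le\ 1+N(X,ct)^2 .$$

Here and below $c,C$ are positive absolute constants, which may change from line to line. The lower bound holds for all multipliers and trial points. For fixed $X$ and $\varepsilon\to0$ the order is $\varepsilon^{-n}$, but the main point is uniformity in $n$, $X$ and $\varepsilon$.

We also treat individual objectives when $V=X=-X$. Any minimizer in $X/2$ forces $T\ge N(X,Ct)$. If the whole solution set $S^*$ lies in $X/2$ and $F$ grows quadratically away from it, then $T$ is governed by the product of the covering numbers of $S^*$ and $X$.

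## 2. The Cuts of (GOP) for (ROP)

In this section we put the algorithm of [4] in explicit form. The primal problem at $y=a\in V$ has the solution $x=a$ and the value $F(a)$. The multipliers of [4, Lemma 1], which we call *standard*, are zero for the inequalities and $\lambda=-\nabla F(a)-\alpha a$ for the equations. In our lower bounds there are no inequalities, and $\lambda\in R^n$ is arbitrary. In both cases the Lagrangian is

$$L(x,y)=F(x)+(\alpha x+\lambda)^T(x-y),$$

and the *cut* at $a$, given by [4, (3)], is

$$\ell(y)=\min_{x\in X}\{L(a,a)+\nabla_xL(a,y)^T(x-a)+\nabla_yL(a,a)^T(y-a)\}.$$

The algorithm has the following steps:

1. Choose $y_1\in V$ and set $k=1$.
2. Form the cut $\ell_k$ at $y_k$.
3. Compute $\nu_k^-=\min_{y\in V}\max_{i\le k}\ell_i(y)$ and a minimizer $y_{k+1}$.
4. If $F(y_k)-\nu_k^-\le\varepsilon$, stop with $T=k$. Otherwise increase $k$ by one and return to step 2.

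We say that $\ell_1,\dots,\ell_T$ form a *certificate* if $\max_i\ell_i\ge\nu-\varepsilon$ on $V$. Since $F(y_k)\ge\nu$, the algorithm can stop only when it holds a certificate.

In all proofs we divide $F,\lambda,\varepsilon$ by $\alpha$, so that $\alpha=1$ and $\varepsilon=t^2$. Let $s_A(u)=\max_{x\in A}x^Tu$, so that $A^\circ=\{u:s_A(u)\le1\}$.

**LEMMA 1.** *Let $\alpha=1$ and $b=2a+\nabla F(a)+\lambda$. Then for $y\in X$*

$$\ell(y)=F(a)+\nabla F(a)^T(y-a)-|y-a|^2-s_{X-y}(y-b), \tag{2}$$

$$\ell(y)\le F(y)-s_{X-y}(y-b)\le F(y). \tag{3}$$

*For the standard multiplier, $b=a$ and*

$$F(y)-\ell(y)\le2s_{X-X}(y-a). \tag{4}$$

*Proof.* Substituting $\nabla_xL(a,y)=b-y$ and $\nabla_yL(a,a)=\nabla F(a)+a-b$ gives (2). By (1),

$$|F(y)-F(a)-\nabla F(a)^T(y-a)|\le|y-a|^2 .$$

This gives (3), as $0\in X-y$. For $b=a$ it also gives $F(y)-\ell(y)\le|y-a|^2+s_{X-a}(y-a)$, and each of these two terms is at most $s_{X-X}(y-a)$. ∎

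## 3. Covering by Polar Bodies

For a symmetric convex body $B$, a set is *$B$-separated* if all differences of its distinct points lie outside $B$. Let $M(A,B)$ be the largest size of a $B$-separated subset of $A$, and let $M(A,r)=M(A,rD)$. Then

$$M(A,2B)\le N(A,B)\le M(A,B).$$

Besides Theorem 1 we use the following published results in $R^m$ (see [12] for the first and [13] for the others).

- *König–Milman.* $N(B^\circ,A^\circ)\le C^mN(A,B)$ for symmetric convex bodies $A,B$.
- *Rogers–Shephard.* $\operatorname{vol}(A-A)\le4^m\operatorname{vol}A$ for a convex body $A$.
- *Santaló and Bourgain–Milman.* For a convex body $A$, the ratio $\operatorname{vol}A\,\operatorname{vol}A^\circ/(\operatorname{vol}D)^2$ is at most $1$ if $A$ has centroid $0$, and at least $c^m$ if $A$ is symmetric.
- *Sudakov.* $r\sqrt{\log M(A,r)}\le C\,\mathbb E s_A(g)$ for compact $A$ and a standard Gaussian vector $g$.

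For a symmetric convex body $K$ define the local entropy

$$d(r)=d_K(r)=\log M(K\cap rD,\,r/2).$$

It is non-increasing in $r$, because the sets $(K/r)\cap D$ decrease. Each of its values is either $0$ or at least $\log2$.

We begin with some packing facts. Parts (a) and (b) adapt arguments from [10], and (d) starts from the proof of Ruzsa's triangle inequality (see [14]).

**LEMMA 2.** *Let $K,B$ be symmetric convex bodies, $X$ a convex body, and $r>0$.*

*(a) If $A$ lies in a translate of $K$, then $M(A,r)\le e^{d(r)}M(A,2r)$.*

*(b) $e^{d(r)}M(K,r)\le M(K,r/8)$ and $e^{d(r)}M(D,rK^\circ)\le M(D,\frac r{48}K^\circ)$.*

*(c) $M(D,rK^\circ)\le M(K\cap rD,\frac{r^2}2K^\circ)$ and $M(K,r)M(D,rK^\circ)\le M(K,\frac{r^2}{32}K^\circ)$.*

*(d) $M(X-X,80B)\le M(X,B)$.*

*Proof.* Replacing $K$ by $K/r$, we may take $r=1$.

(a) Cover $A$ by $M(A,2)$ balls of radius $2$ centred in $A$. The part of $A$ in each ball lies in a translate of $2(K\cap D)$, so its $D$-separated subsets have at most $e^{d(1)}$ points.

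(b) Take largest sets $\{x_i\}\subset K$, $\{z_j\}\subset K\cap D$ and $\{u_l\}\subset D$ that are $D$-, $\frac12D$- and $K^\circ$-separated respectively. The points $\frac34x_i+\frac14z_j\in K$ are $\frac18D$-separated, which gives the first claim.

The points $\frac12z_j+\frac1{48}u_l\in D$ are $\frac1{48}K^\circ$-separated. This is clear for equal $j$. For $j\ne j'$, the inner product of their difference with $(z_j-z_{j'})/2\in K\cap D$ exceeds $\frac1{16}-\frac1{24}=\frac1{48}$.

(c) Let $v_l$ be the point of $K$ nearest to $u_l$. Then

$$0\le s_K(u_l-v_l)=v_l^T(u_l-v_l)\le|v_l|-|v_l|^2\le\tfrac14 .$$

So the $v_l$ lie in $K\cap D$ and are $\frac12K^\circ$-separated.

Next let $w$ be the difference of two of the points $\frac34x_i+\frac14v_l\in K$. For equal $i$ we have $s_K(w)>\frac18$. Otherwise $|w|>\frac14$, and $w/2\in K$ gives $s_K(w)\ge|w|^2/2>\frac1{32}$.

(d) Put $m_s=M(X,sB)$ and cover $X$ by $m_1$ translates of $B$. Write each point $w$ of a largest $8B$-separated subset of $X-X$ as $a_w-b_w$ with $a_w,b_w\in X$. Let $x$ run over a largest $4B$-separated subset of $X$. Assign to $(w,x)$ two of the translates, containing $(a_w+x)/2$ and $(b_w+x)/2$ respectively. If $(w',x')$ receives the same two, then $w-w'\in8B$, so $w=w'$. Then $x-x'\in4B$, so $x=x'$. Hence $M(X-X,8B)\le m_1^2/m_4$.

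Now take a $B$-separated set $\{x_i\}\subset X$ of size $m_1$. Some translate of $4B$ contains at least $m_1/m_4$ of its points, say the $z_j$. The points $\frac9{10}x_i+\frac1{10}z_j$ are $\frac1{10}B$-separated, so $m_1^2/m_4\le m_{1/10}$. Finally replace $B$ by $10B$. ∎

Repeated use of (b) absorbs any factor $e^{Cd(r)}$ into an absolute factor in the radius. By (d), for $K=X-X$,

$$N(X,r)\le M(K,r)\le N(X,r/160). \tag{5}$$

We next show that, apart from a factor $e^{Cd(1)}$, the covering number of $K$ comes from a subspace of dimension at most $Cd(1)$. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and put

$$D_E=D\cap E,\qquad K_E=\{x\in K:|P_Ex|\le1\}.$$

The proof estimates the Gaussian width of the convex hull of a net, as Milman and Szarek do in [15]. It uses Maurey's sampling argument [16] and the damping of higher Hermite terms familiar from $K$-convexity estimates [17].

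**LEMMA 3.** *There is an absolute constant $R=2^k$ such that every symmetric convex body $K$ admits a subspace $E$ with*

$$\dim E\le Cd_K(1),\qquad d_{K_E}(R)\le\tfrac12d_K(1).$$

*Proof.* Put $d=d_K(1)$. If $d=0$ take $E=\{0\}$, so assume $d\ge\log2$. The integer $k\ge4$ is fixed at the end.

By Lemma 2(a), $M(K\cap RD,1)\le e^{(k+1)d}$. Hence there is a symmetric set $\mathcal N\subset K\cap RD$ with

$$K\cap RD\subset\mathcal N+D,\qquad\log\#\mathcal N\le h:=(k+2)d .$$

Let $A=\operatorname{conv}\mathcal N$ and $\sigma=\sqrt{R/(2h)}$. Let $g$ be a standard Gaussian vector, and let $p=p(g)$ be the point of $A$ nearest to $\sigma g$. Then $0\le s_A(\sigma g-p)=p^T(\sigma g-p)$. With $w=\sigma\,\mathbb Eg^Tp$ this gives

$$\mathbb E|p|^2\le w,\qquad\mathbb Es_A(\sigma g-p)\le w. \tag{6}$$

We first show that $w\le6R$. Write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. Any random vector $Z$ with at most $e^q$ values, however it depends on $g$, satisfies

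$$\mathbb Eg^TZ\le\sqrt{2q}\,\|Z\|_2 . \tag{7}$$

Indeed, summing over the values gives $\mathbb E\exp(\theta g^TZ-\theta^2|Z|^2/2)\le e^q$. Apply Jensen's inequality and optimize over $\theta>0$.

Given $g$, draw $R$ independent points of $\mathcal N$ from a distribution with mean $p(g)$, say the one whose weight vector has least norm. Let $Z$ be their average. Then $\mathbb Eg^TZ=\mathbb Eg^Tp$ and $\|Z-p\|_2\le\sqrt R$. Since $Z\in K\cap RD$, we can choose $Z'\in\mathcal N$ as a function of $Z$ with $|Z-Z'|\le1$. The vectors $Z'$ and $Z-Z'$ have at most $e^h$ and $e^{Rh}$ values respectively. By (6) and (7),

$$w\le\sigma\sqrt{2h}\,(\sqrt w+\sqrt R+1)+\sigma\sqrt{2Rh}\le\sqrt{Rw}+3R .$$

Hence $w\le6R$.

The map $p$ is odd, so its Hermite expansion contains only odd degrees. Write its linear part as $\sigma Qg$. By (6), the Hilbert–Schmidt norm of $Q$ satisfies $\|Q\|_{HS}^2\le6R/\sigma^2=12h$.

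Let $\rho=R^{-1/6}$ and $U\phi(g)=\mathbb E_{g'}\phi(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent copy of $g$. The operator $U$ multiplies terms of degree $i$ by $\rho^i$. Therefore

$$\|U(\sigma g-p)-\rho\sigma(I-Q)g\|_2\le\rho^3\|p\|_2\le\sqrt6 .$$

The function $s_A$ is convex and $R$-Lipschitz. So Jensen's inequality and (6) give

$$\rho\sigma\,\mathbb Es_A((I-Q)g)\le6R+\sqrt6R\le9R .$$

With $\Gamma=(I-Q)^T$ this reads $\mathbb Es_{\Gamma A}(g)\le9R^{2/3}\sqrt{2h}$. By Sudakov's inequality,

$$\log M(\Gamma A,R/8)\le C(k+2)R^{-2/3}d, \tag{8}$$

with $C$ independent of $k$.

Let $E$ be spanned by the eigenvectors of $\Gamma^T\Gamma$ with eigenvalue less than $\frac14$. Unit vectors $x\in E$ satisfy $|Q^Tx|>\frac12$, so $\dim E\le4\|Q\|_{HS}^2\le48h$. Also $|x-P_Ex|\le2|\Gamma x|$ for all $x$.

Let $x,x'\in K_E\cap RD$ satisfy $|x-x'|>R/2$, and choose $\bar x,\bar x'\in\mathcal N$ within distance $1$ of them. The component of $\bar x-\bar x'$ orthogonal to $E$ has length greater than $R/2-4\ge R/4$. So $|\Gamma\bar x-\Gamma\bar x'|>R/8$. Thus $d_{K_E}(R)$ is at most the left side of (8), which is at most $d/2$ for a large absolute $k$. ∎

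**LEMMA 4.** *Let $K$ be a symmetric convex body and $d=d_K(1)$. There is a subspace $E$ with*

$$\dim E\le Cd,\qquad M(K_E,1)\le e^{Cd},\qquad N\big(D,C_0(K^\circ+D_E)\big)\le e^{Cd}.$$

*Proof.* Put $K_0=K$. Given $K_j$, apply Lemma 3 to $R^{-j}K_j$ to obtain $E_j$, and put

$$K_{j+1}=\{x\in K_j:|P_{E_j}x|\le R^j\}.$$

By induction $d_{K_j}(R^j)\le2^{-j}d$ and $\dim E_j\le C2^{-j}d$. So $E=\sum_jE_j$ has dimension at most $2Cd$.

Since $K_E\subset K_j$ for every $j$, we have $d_{K_E}(r)\le2^{-j}d$ for $r\ge R^j$. By Lemma 2(a),

$$\log M(K_E,1)\le\sum_{i\ge0}d_{K_E}(2^i)\le2kd .$$

Finally $(K_E)^\circ=\operatorname{conv}(K^\circ\cup D_E)\subset K^\circ+D_E$. The last claim therefore follows from Theorem 1 applied to $K_E$. ∎

The exponent $\beta$ has now affected only a factor that can be absorbed. This gives the comparison we need.

**LEMMA 5.** *For every symmetric convex body $K$ and $r>0$,*

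$$M(K,Cr)\le M(D,rK^\circ)\le M(K,cr).$$

*Proof.* Take $d,E$ from Lemma 4. The polar of $P_EK$ within $E$ is $K^\circ\cap E$. By the König–Milman theorem, the numbers

$$n_1=N(P_EK,D_E)\le M(K,1),\qquad n_2=N(D_E,K^\circ\cap E)\le M(D,K^\circ)$$

differ by a factor of at most $e^{Cd}$. Lemma 4 gives $N(D,2C_0K^\circ)\le e^{Cd}n_2$. With Lemma 2(b) we obtain

$$M(D,4C_0K^\circ)\le e^{Cd}M(K,1)\le M(K,c).$$

The points of $K$ that project into one translate of $D_E$ lie in a translate of $2K_E$. So, again by Lemma 2(b),

$$M(K,2)\le n_1M(K_E,1)\le e^{Cd}M(D,K^\circ)\le M(D,cK^\circ).$$

Apply these two inequalities to dilates of $K$. ∎

For asymmetric $X$, the polar that occurs in (2) can be much larger than $(X-X)^\circ$, and the multiplier can translate it. The last lemma handles both difficulties by a choice of centre.

**LEMMA 6.** *Let $X$ be a convex body, $K=X-X$ and $d=d_K(1)$. There is a point $z\in X$ such that, for all $a,b\in R^n$,*

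$$N\big((a+D)\cap(b+(X-z)^\circ),\ C_1K^\circ\big)\le e^{C_1d},$$

*where $C_1$ is an absolute integer.*

*Proof.* Take $E$ from Lemma 4, and put $m=\dim E$, $P=P_E$ and $B=K^\circ\cap E$. Choose a uniform random point of $PX$, and let $\xi$ be its preimage of least norm in $X$. Set $z=\mathbb E\xi$.

By translations we may assume $z=0$ and $a=0$. Then $K^\circ\subset X^\circ$. Also $0$ is the centroid of $PX$, and hence an interior point of $PX$ in $E$.

By Lemma 4, $D$ is covered by at most $e^{Cd}$ sets $u+C_0K^\circ+E$. If $m=0$ we are done. Otherwise fix one such set. Its intersection with $b+X^\circ$ lies in $u+C_0K^\circ+W_1$, where

$$W_i=\{v\in E:s_X(u+v-b)\le C_0+i\},\qquad i=1,2.$$

It suffices to prove $N(W_1,2B)\le C^m$, and we may assume $W_1\ne\emptyset$.

We have $W_1+B\subset W_2$, and $W_2$ is bounded because $0$ is interior to $PX$. So $W_2$ is a convex body in $E$. Let $v_0$ be its centroid and $W=W_2-v_0$. For $x\in X$,

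$$0\le s_W(Px)\le C_0+2-x^T(u+v_0-b).$$

Put $x=\xi$ and take expectations. The last term vanishes, whatever $b$ is. By Markov's inequality, at least half the volume of $PX$ lies in $(2C_0+4)W^\circ$, with polars and volumes now taken in $E$. The Santaló, Rogers–Shephard and Bourgain–Milman inequalities give in turn

$$\operatorname{vol}W\le\frac{C^m(\operatorname{vol}D_E)^2}{\operatorname{vol}PX}\le\frac{C^m(\operatorname{vol}D_E)^2}{\operatorname{vol}PK}\le C^m\operatorname{vol}B .$$

A $2B$-separated subset of $W_1$ gives disjoint translates of $B$ in $W_2$. Hence $N(W_1,2B)\le M(W_1,2B)\le C^m$. ∎

## 4. The Number of Iterations of (GOP) for (ROP)

We can now determine the worst case.

**THEOREM 2.** *There are absolute constants $c,C>0$ such that the following holds for every $n$, every convex body $X\subset R^n$ and all $\alpha,\varepsilon>0$, with $t=\sqrt{\varepsilon/\alpha}$.*

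*(i) For every problem (GP) satisfying (1), every run with the standard multipliers has*

$$T\le1+N(V,t)N(X,ct)\le1+N(X,ct)^2 .$$

*(ii) Let $F=0$, with no constraints $G_l$. Every certificate, whatever its trial points and multipliers, has at least $N(X,Ct)^2$ cuts.*

*Proof.* Put $K=X-X$.

(i) Let $i<k$, where the algorithm does not stop at step $k$. Then $\ell_i(y_k)\le\nu_{k-1}^-\le\nu_k^-$. Moreover $\nu_k^-<F(y_k)-t^2$, and $\nu_k^-\le\nu$ by (3). So (4) gives

$$2s_K(y_k-y_i)>t^2,\qquad2s_K(y_k-y_i)\ge F(y_k)-\nu. \tag{9}$$

Thus the iterates at which the algorithm does not stop are $\frac{t^2}2K^\circ$-separated. A ball of radius $t$ contains at most $M(D,\frac t2K^\circ)$ of them. By Lemma 5 and (5), this number is at most $N(X,ct)$, where we may take $c\le1$.

(ii) For $F=0$, formula (2) is invariant under a common translation of $X,a,b,y$ and homogeneous of degree two under a common dilation. We may therefore rescale so that $t$ equals an absolute constant $\tau\le\frac12$, chosen below, and then translate so that $z=0$ in Lemma 6. It suffices to show that the number $T$ of cuts is at least $N(X,1)^2$.

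Let $y\in X/2$. Some cut has $\ell(y)\ge-\tau^2$. Since $X-y\supset X/2$, formula (2) gives

$$|y-a|\le\tau,\qquad s_X(y-b)\le2\tau^2\le\tau .$$

Hence $y/\tau\in(a/\tau+D)\cap(b/\tau+X^\circ)$. With $d=d_K(1)$, Lemma 6 and Lemma 2(d) give

$$Te^{C_1d}\ge N(X/2,C_1\tau K^\circ)\ge M(X,4C_1\tau K^\circ)\ge M(K,320C_1\tau K^\circ).$$

Define $r$ by $r^2/32=320C_1\tau$. By Lemma 2(c) and Lemma 5,

$$Te^{C_1d}\ge M(K,r)\,M(K,Cr).$$

Choose $\tau$ so small that $Cr\le1$ and $r\le8^{-C_1}$. Then $M(K,r)\ge e^{C_1d}M(K,1)$ by Lemma 2(b). Hence $T\ge M(K,1)^2\ge N(X,1)^2$. ∎

The next theorem shows that the objective controls only one of the two factors, provided $X$ is symmetric and the near-optimal points are not confined to its outer part. Put

$$S(r)=\{y\in V:F(y)\le\nu+\alpha r^2\},\qquad r_j=2^jt,\qquad\delta=\operatorname{diam}X .$$

**THEOREM 3.** *Let $X$ be a convex body and let $F$ satisfy (1).*

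*(i) For each $\kappa\ge1$ there is $c_\kappa\in(0,1]$, depending only on $\kappa$, such that every run with the standard multipliers has*

$$T\le2+\sum_{j\ge0:\ r_j<3\delta}N(S(r_j),\kappa r_j)\,N(X,c_\kappa r_j).$$

*(ii) Let $X$ be symmetric, with no constraints $G_l$. For every $r\ge t$, every certificate, whatever its trial points and multipliers, has at least*

$$N\big(S(r)\cap\tfrac12X,\,10r\big)\,N(X,Cr)$$

*cuts. In particular, it has at least $N(X,Ct)$ cuts if $F$ has a global minimizer in $X/2$.*

*Proof.* (i) Put $K=X-X$. Assign each $k$ with $2\le k<T$ to the least $j\ge0$ such that $y_k\in S(r_j)$. By (9),

$$s_K(y_k-y_i)>r_j^2/8\qquad(i<k).$$

As $s_K(y_k-y_1)\le\delta^2$, this forces $r_j<3\delta$. It also shows that the number of indices assigned to $j$ is at most

$$N(S(r_j),r_j)\,M(D,\tfrac{r_j}8K^\circ)\le N(S(r_j),r_j)\,M(K,cr_j),$$

where we used Lemma 5 and took $c\le1$. Choose an integer $q$ with $2^q\ge2\kappa$. By Lemma 2(a),

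$$N(S(r_j),r_j)\le e^{qd(r_j)}M(S(r_j),2^qr_j)\le e^{qd(r_j)}N(S(r_j),\kappa r_j).$$

By Lemma 2(b) and (5), $e^{qd(r_j)}M(K,cr_j)\le N(X,8^{-q}cr_j/160)$. Summing over $j$ proves (i).

(ii) Let $\{x_i\}$ be a largest $10rD$-separated subset of $S(r)\cap\frac12X$. Apply Lemma 2(c) to the body $X$ with radius $80r$, and divide the resulting points by $80$. We obtain points $v_j\in\frac1{80}X\cap rD$ with

$$s_X(v_j-v_{j'})>40r^2\qquad(j\ne j').$$

By Lemma 5, their number is at least $M(D,80rX^\circ)\ge N(X,Cr)$.

The points $x_i\pm v_j$ lie in $\frac34X$. By (1),

$$F(x_i+v_j)+F(x_i-v_j)\le2F(x_i)+2|v_j|^2\le2\nu+4r^2 .$$

Since $F(x_i-v_j)\ge\nu$, each $y=x_i+v_j$ has $F(y)\le\nu+4r^2$.

Assign to $y$ a cut with $\ell(y)\ge\nu-r^2$. As $X-y\supset X/4$, inequality (3) gives $s_X(y-b)\le20r^2$. Suppose $y'=x_{i'}+v_{j'}$ receives the same cut. Then $s_X(y-y')\le40r^2$ by symmetry. Since $y-y'\in\frac32X$, it follows that $|y-y'|^2\le60r^2$. So $|x_i-x_{i'}|<10r$ and $i=i'$. Then $s_X(v_j-v_{j'})\le40r^2$, so $j=j'$. Distinct pairs $(i,j)$ therefore receive distinct cuts. ∎

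Under quadratic growth the two bounds agree up to constants in one radius.

**COROLLARY 1.** *Let $X$ be symmetric, with no constraints $G_l$, and let $F$ satisfy (1). Suppose that the solution set $S^*$ lies in $X/2$ and that $F(y)-\nu\ge\eta\alpha\operatorname{dist}(y,S^*)^2$ on $X$ for some $\eta>0$. Then every run with the standard multipliers has*

$$N(S^*,10t)\,N(X,Ct)\le T\le2+N(S^*,10t)\,N(X,c(\eta)t),$$

*where $c(\eta)>0$ depends only on $\eta$.*

*Proof.* The lower bound is Theorem 3(ii) with $r=t$.

For the upper bound, use Theorem 3(i) with $\kappa=10+\eta^{-1/2}$. We may assume that the sum there is non-empty. Since $S(r_j)\subset S^*+\eta^{-1/2}r_jD$, we have $N(S(r_j),\kappa r_j)\le N(S^*,10t)$.

The body $K=X-X$ contains a symmetric segment of length $2\delta$, so $d_K(r)\ge\log2$ for $r<3\delta$. By Lemma 2(b), $M(K,c_\kappa r_j)$ at least halves whenever $j$ increases by three within the range of the sum. With (5) we obtain

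$$\sum_jN(X,c_\kappa r_j)\le6M(K,c_\kappa t)\le M(K,8^{-3}c_\kappa t)\le N(X,c(\eta)t).\qquad∎$$

For example, on any symmetric body the convex objective $F(x)=\alpha|x|^2$ takes between $N(X,Ct)$ and $2+N(X,ct)$ iterations with the standard multipliers. Up to absolute factors in the radius, this is what exhaustive search costs on the hardest objective satisfying (1).

Some condition on the position of the minimizer is needed in Theorem 3(ii). For $X=[-1,1]^n$ and $F(x)=2\alpha\sum_ix_i$, the standard cut at the optimal vertex is the constant $\nu$ on $X$, and is a certificate by itself. We do not know the right form of Theorem 3(ii) for asymmetric bodies.
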